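# Phase transitions in the Elton–Pajor theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_1,\dots,x_n$ lie in the unit ball of a real normed space, and fix $0<t<1$. We ask what proportion of these vectors, as $n\to\infty$, must be $t$-equivalent to an $\ell_1$ basis when their signed sums have norm close to $n$. If the Rademacher average is $(1-o(1))n$, the optimal proportion is $1/(1+t)$. If every signed sum has norm at least $n-n^\gamma$, where $0<\gamma<1$, the optimal proportion is a step function of $\gamma$ with infinitely many jumps. We compute it for all $\gamma\notin\{1/2,2/3,3/4,\dots\}$. The second result extends to classes bounded by 1 which fit every labelling of a sample, at a fixed margin, with small hinge loss. It gives asymptotically sharp lower bounds on the fat shattering dimension of their symmetric convex hulls. Optimality follows from a random construction with several scales.

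## 1 Introduction

If a class of functions shatters a sample, its Rademacher sums on that sample are large for every choice of signs. Converse statements allow one to bound Rademacher averages by the fat shattering dimension. For convex symmetric classes, the converse is a question about normed spaces.

Let $x_1,\dots,x_n$ belong to the unit ball of a real normed space. Following [8], call a set $I\subset[n]=\{1,\dots,n\}$ *$t$-equivalent* (to an $\ell_1$ basis) if
$$\Big\|\sum_{i\in I}a_ix_i\Big\|\ge t\sum_{i\in I}|a_i|\qquad\text{for all scalars }a_i.$$
Suppose that $\mathbb E\|\sum r_ix_i\|\ge\varepsilon n$, where the $r_i$ are independent Rademacher variables. How large a $t$-equivalent set must exist?

After the work of Elton [5], Pajor [10] and Talagrand [13], Mendelson [8, Corollary 4.16] obtained a $c\varepsilon$-equivalent set of size $c\varepsilon^2n/\log^2n$. Mendelson and Vershynin [9] removed the logarithm; see also [11]. The loss of scale between fat shattering and uniform convergence was recently eliminated in [1, 3]. These results do not identify the exact proportion of vectors that can be retained. When the average is nearly maximal, more is known.

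**Theorem 1.1** [5] *For every $\alpha<1/2$ and $t<1$ there is $\rho>0$ such that, for large $n$, the inequality $\mathbb E\|\sum r_ix_i\|\ge(1-\rho)n$ guarantees a $t$-equivalent set of size at least $\alpha n$.*

An example of Szarek, included in [5], shows that $1/2$ cannot be increased as $t\to1$. At the other end, the convexified Sauer–Shelah theorem of Szarek and Talagrand [12] gives the proportion $1-Ct$. Dilworth, Kutzarova and Wojtaszczyk [4] considered the stronger assumption that *all* signed sums are nearly maximal. They showed that even this does not force an almost isometric $\ell_1$ basis on almost all the vectors.

In this article we determine how far such conclusions can be improved. If the Rademacher average is $(1-o(1))n$, the optimal proportion for each fixed $t$ is $1/(1+t)$.

If the assumption holds for every choice of signs, the answer depends on the *defect*
$$\Delta=n-\min_{\sigma\in\{-1,1\}^n}\Big\|\sum\sigma_ix_i\Big\|.$$
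Fix an integer $J\ge1$. Throughout the range $n^{(J-1)/J}\ll\Delta\ll n^{J/(J+1)}$, the optimal proportion is
$$\min\Big\{1,\frac1{2(1-z)}\Big\},\qquad\text{where } z>0 \text{ and } z+z^2+\dots+z^J=\frac{1-t}{1+t}.$$
For $t=1/2$ the successive values are $3/4,\ 0.679\ldots,\ 0.669\ldots$, and they decrease to $2/3$.

There is also a dimension free form. Suppose that $2^{J+1}-1<1/t<2^{J+2}-1$ and that $\Delta$ is large. In the worst case, the number of vectors that must be deleted to leave a $t$-equivalent set is then of order $\Delta^{1+1/J}$. If $t>1/3$, there is no bound in terms of $\Delta$ alone.

We prove both statements about the defect at an arbitrary margin $\varepsilon\le1$, with the defect measured by the hinge loss. Section 3 contains the selection theorems, and Section 4 constructs the examples. Section 5 combines the two and applies them to the fat shattering dimension.

## 2 Preliminaries

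All spaces are real, and $B_p^n$ is the unit ball of $\ell_p^n$. Given $x_1,\dots,x_n\in B(X)$, put
$$N(a)=\Big\|\sum a_ix_i\Big\|,\qquad P=\big\{(x^*(x_i))_{i=1}^n : x^*\in B(X^*)\big\}.$$
Then $P$ is a compact convex symmetric subset of $B_\infty^n$, and $N(a)=\max_{f\in P}\langle a,f\rangle$. Every nonempty set of this kind arises in this way, from the coordinate functions in $\ell_\infty(P)$. The letter $\sigma$ always denotes an element of $\{-1,1\}^n$.

**Definition 2.1** For $0<\varepsilon\le1$, the *$\varepsilon$-defect* of $(x_i)$ is
$$\max_\sigma\ \min_{f\in P}\ \sum_{i=1}^n(\varepsilon-\sigma_if_i)_+ .$$

This is the total hinge loss at margin $\varepsilon$ for the worst labelling. For $\varepsilon=1$ it equals $n-\min_\sigma N(\sigma)$.

**Lemma 2.2** *If the $\varepsilon$-defect is at most $\Delta$, then every $y\in\varepsilon B_\infty^n$ is within $\ell_1$ distance $\Delta$ of $P$.*

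**Proof:** Taking $\sigma$ to be the signs of $a$ gives $N(a)\ge\varepsilon\|a\|_1-\Delta\|a\|_\infty$. Comparing support functions, $\varepsilon B_\infty^n\subset P+\Delta B_1^n$. ∎

A set $A\subset\{-1,1\}^n$ *shatters* $S\subset[n]$ if every sign pattern on $S$ is the restriction of an element of $A$. We need Pajor's form of the Sauer–Shelah lemma.

**Theorem 2.3** [10] *A set $A\subset\{-1,1\}^n$ shatters at least $|A|$ subsets of $[n]$.*

We also use three standard tail estimates.

**Theorem 2.4** [6, 7] *Let $s\ge0$.*

1. *The mean of $b$ independent random signs exceeds $s$ in absolute value with probability at most $2e^{-bs^2/2}$.*
2. *If $I\subset[n]$ and $V$ is a uniformly random $b$-subset of $[n]$, then $\Pr\{|I\cap V|/b\le|I|/n-s\}\le e^{-2bs^2}$.*
3. *If $g$ is 1-Lipschitz for the Hamming distance on the uniform $n$-dimensional cube, then $\Pr\{g\le\mathbb Eg-s\}\le e^{-2s^2/n}$.*

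Finally, we name the constants in our results. Fix $0<\varepsilon\le1$. For an integer $J\ge1$ and $0\le\theta\le1$, set
$$z=\frac{\varepsilon(1-\theta)}{1+\varepsilon},\qquad T_J(\theta)=\frac{1+\varepsilon}{1+z+\dots+z^J}-1=\frac{\varepsilon\theta+z^{J+1}}{1-z^{J+1}}.\tag{2.1}$$
The function $T_J$ is continuous and increases strictly from
$$\tau_J=T_J(0)=\frac1{(1+1/\varepsilon)^{J+1}-1}$$
to $T_J(1)=\varepsilon$. For $\theta<1$, the numbers $T_J(\theta)$ decrease strictly to $\varepsilon\theta$ as $J\to\infty$.

**Definition 2.5** Let $0<t<\varepsilon$. If $t\le\tau_J$, put $c_J(\varepsilon,t)=1$. Otherwise put $c_J(\varepsilon,t)=1/(1+\theta)$, where $T_J(\theta)=t$.

Thus $c_J$ is continuous in $t$ and tends to $\varepsilon/(\varepsilon+t)$ as $J\to\infty$. Moreover, $c_{J+1}<c_J$ whenever $t>\tau_{J+1}$. For $\varepsilon=1$, $c_J$ is the proportion given in the introduction.

## 3 The selection theorems

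Both selection arguments attach a small set of exceptional coordinates to each sign vector. Many sign vectors then share the same exceptional set, and we look for a large cube in a projection of their convex hull.

The next lemma supplies the cube. It makes the main term in the estimate of [12] exact, at the price of a weaker error term.

**Lemma 3.1** *Let $0\le\theta\le1$, $0<\kappa\le1$, and let $A\subset\{-1,1\}^n$ satisfy $|A|\ge2^ne^{-\kappa n}$. There is a set $I$ with $|I|\ge\big(\frac1{1+\theta}-4\kappa^{1/4}\big)n$ such that*
$$\max_{\sigma\in A}\langle a,\sigma\rangle\ge\theta\|a\|_1\qquad\text{for every }a\text{ supported on }I.$$

**Proof:** Let $\mathcal S$ be the family of sets shattered by $A$. By Theorem 2.3, a uniformly random subset of $[n]$ belongs to $\mathcal S$ with probability at least $e^{-\kappa n}$. By Theorem 2.4(3), its expected Hamming distance from $\mathcal S$ is at most $n\sqrt{\kappa/2}$.

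Put $k=\lceil\kappa^{-1/4}\rceil$ and $l=\lceil k(1+\theta)/2\rceil$. Construct random sets $S_1,\dots,S_k$, treating the coordinates independently. Mark each coordinate with probability $k/(2l)$. Put a marked coordinate in $l$ of the sets, chosen uniformly, and an unmarked coordinate in none. Each $S_h$ is then a uniformly random subset of $[n]$.

Let $S_h'\in\mathcal S$ be nearest to $S_h$. Let $I$ consist of the marked coordinates outside $\bigcup_h(S_h\triangle S_h')$. Then
$$\frac{\mathbb E|I|}{n}\ge\frac k{2l}-k\sqrt{\kappa/2}\ge\frac1{1+\theta}-\frac2k-k\sqrt{\kappa/2}\ge\frac1{1+\theta}-4\kappa^{1/4}.$$
Fix an outcome in which $I$ is at least this large. Every $i\in I$ lies in exactly $l$ of the sets $S_h'$.

Given $a$ supported on $I$, choose $\sigma^h\in A$ which agrees with the signs of $a$ on $S'_h$. The mean over $h$ of $\langle a,\sigma^h\rangle$ is at least $(2l/k-1)\|a\|_1\ge\theta\|a\|_1$. ∎

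**Corollary 3.2** *For every $\eta>0$ there is $\beta>0$ such that the following holds for all large $n$ and all $\theta\in[0,1]$. Suppose that sets $R(\sigma)\subset[n]$ of size at most $\beta n$ are assigned to at least half of the sign vectors. Then there is a set $I$ with $|I|\ge(\frac1{1+\theta}-\eta)n$ such that, for every $a$ supported on $I$, one of these sign vectors satisfies*
$$R(\sigma)\cap I=\emptyset\qquad\text{and}\qquad\langle a,\sigma\rangle\ge\theta\|a\|_1.$$

**Proof:** There are at most $(e/\beta)^{\beta n}$ possible sets. Hence one set $R$ is assigned to at least $2^ne^{-\kappa n}$ sign vectors, where $\kappa=\beta\log(e/\beta)+1/n$. Apply Lemma 3.1 to these vectors and delete $R$ from the resulting set. For small $\beta$ and large $n$ we have $\kappa\le1$ and $4\kappa^{1/4}+\beta\le\eta$. ∎

### 3.1 Rademacher averages

**Theorem 3.3** *Let $0<t<\varepsilon\le1$ and $\eta>0$. There is $\rho>0$ such that, for large $n$, the inequality*
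$$\mathbb E_\sigma\min_{f\in P}\|f-\varepsilon\sigma\|_1\le\rho n$$
*guarantees a $t$-equivalent set of size at least $(\frac\varepsilon{\varepsilon+t}-\eta)n$. For $\varepsilon=1$ the assumption is exactly $\mathbb E\|\sum r_ix_i\|\ge(1-\rho)n$.*

**Proof:** Choose $\delta>0$ so that $\theta=(t+\delta)/\varepsilon$ satisfies $\theta\le1$ and $\frac1{1+\theta}\ge\frac\varepsilon{\varepsilon+t}-\frac\eta2$. For at least half of the sign vectors there is $f^\sigma\in P$ with $\|f^\sigma-\varepsilon\sigma\|_1\le2\rho n$. The set
$$R(\sigma)=\{i:|f_i^\sigma-\varepsilon\sigma_i|>\delta\}$$
then has size at most $2\rho n/\delta$.

For small $\rho$, Corollary 3.2 applies with $\eta/2$. If $a$ is supported on the resulting set, a suitable $\sigma$ gives
$$N(a)\ge\langle a,f^\sigma\rangle\ge(\varepsilon\theta-\delta)\|a\|_1=t\|a\|_1.\qquad∎$$

**Remark 3.4** For $\varepsilon=1$, an example in the spirit of Szarek's shows that the proportion is optimal even when the average is $n-o(1)$. Let $P$ be the convex hull of the sign vectors with $|\sum\sigma_i|\le n^{2/3}$. By Theorem 2.4(1), $\mathbb EN(\sigma)=n-o(1)$. On the other hand, $N(\chi_I)\le n^{2/3}+n-|I|$. Every $t$-equivalent set therefore has size at most $(n+n^{2/3})/(1+t)$.

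### 3.2 Small defect

To exploit an assumption on every sign vector, we group coefficients by their magnitude. Fix $J\ge1$, $\Delta\ge1$ and $0<\delta<1$, and put
$$q=(\Delta/\delta)^{1/J},\qquad s_0=0,\qquad s_j=q^{\,j-J-1}\quad(1\le j\le J+1).$$
If $\|a\|_1=1$ and $0\le j\le J$, let $a^j$ be the restriction of $a$ to $\{i:s_j<|a_i|\le s_{j+1}\}$. Write
$$a^{<j}=\sum_{h<j}a^h,\qquad\lambda_j(a)=\|a^j\|_1,\qquad\Lambda_j(a)=\|a^{<j}\|_1.$$
In particular, $\Lambda_0(a)=0$ and $\Lambda_{J+1}(a)=1$. Set
$$\Phi_j(a,y)=\langle a^{<j},y\rangle+\varepsilon\lambda_j(a)-\big(1-\Lambda_{j+1}(a)\big).$$
This is the value of $\langle a,f\rangle$ when $f$ equals $y$ below level $j$, has the correct signs and size $\varepsilon$ at level $j$, and is as unfavourable as possible above it.

**Lemma 3.5** *Suppose that the $\varepsilon$-defect is at most $\Delta$. For every $t>0$ and $y\in\varepsilon B_\infty^n$ there is a set $R$, with $|R|\le2J\delta^{-1}(\Delta/\delta)^{1+1/J}$, which has the following property. If $a$ vanishes on $R$, $\|a\|_1=1$ and $N(a)\le t$, then*
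$$\Phi_j(a,y)\le t+4\delta\qquad(0\le j\le J).$$

**Proof:** For $j=0$, Lemma 2.2 gives $f\in P$ within distance $\Delta$ of $\varepsilon\,\mathrm{sign}(a)$. Since $\Delta s_1=\delta$, we have $t\ge\langle a,f\rangle\ge\Phi_0(a,y)-\delta$. No coordinates need to be removed.

Fix $j\ge1$. Call $a$ *bad* if $\|a\|_1=1$, $N(a)\le t$ and $\Phi_j(a,y)>t+4\delta$. Starting from $R_0=\emptyset$, choose, as long as possible, a bad vector $a_k$ which vanishes on $R_{k-1}$. Let $D_k$ be the support of $a_k^j$, and set
$$R_k=D_1\cup\dots\cup D_k\cup\Big\{i:\sum_{h\le k}|a_h^{<j}(i)|>\delta s_j\Big\}.$$
Then $|D_k|\le1/s_j$ and $|R_k|\le2k/(\delta s_j)$.

We claim that fewer than $m=\lceil q^j\rceil$ vectors are chosen. Granting this, the final set has size at most $2q^{J+1}/\delta$ and meets the support of every bad vector. The union of these sets over $j$ is the required $R$.

Suppose that $a_1,\dots,a_m$ have been chosen. Put
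$$u=\sum_ka_k^{<j},\qquad w=\sum_ka_k^j,\qquad D=\bigcup_kD_k.$$
The sets $D_k$ are disjoint. If $i\in D_k$, then $i\notin R_{k-1}$, $a_k^{<j}(i)=0$, and all later vectors vanish at $i$. Hence $|u_i|\le\delta s_j$ on $D$. Outside $D$, looking at the last vector which is nonzero at $i$ gives $|u_i|\le\delta s_j+s_j$. Consequently $\|u+w\|_\infty\le2s_{j+1}$.

Let $y'$ equal $\varepsilon\,\mathrm{sign}(w)$ on $D$ and $y$ elsewhere. Then
$$\langle u,y'\rangle\ge\langle u,y\rangle-2\delta s_j|D|\ge\langle u,y\rangle-2\delta m,\qquad\langle w,y'\rangle=\varepsilon\sum_k\lambda_j(a_k).$$
By Lemma 2.2 there is $f\in P$ with $\|f-y'\|_1\le\Delta$, so
$$|\langle u+w,f-y'\rangle|\le2s_{j+1}\Delta=2\delta q^j\le2\delta m.$$
Using $\|f\|_\infty\le1$ on the levels above $j$, we obtain
$$mt\ge\sum_k\langle a_k,f\rangle\ge\sum_k\Phi_j(a_k,y)-4\delta m>mt,$$
a contradiction. ∎

**Theorem 3.6** *Let $J\ge1$ and $0<\varepsilon\le1$.*

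1. *Let $0<t<\tau_J$. If the $\varepsilon$-defect is at most $\Delta$, where $\Delta\ge1$, then deleting at most $C(J,\varepsilon,t)\Delta^{1+1/J}$ vectors leaves a $t$-equivalent set.*
2. *Let $0\le\theta\le1$, $0<t<T_J(\theta)$ and $\eta>0$. There is $c>0$ such that, for large $n$, an $\varepsilon$-defect of at most $cn^{J/(J+1)}$ guarantees a $t$-equivalent set of size at least $(\frac1{1+\theta}-\eta)n$.*

**Proof:** In the first part put $\theta=0$. In both parts choose $\delta$ with $t+4\delta<T_J(\theta)$.

For the first part, let $I$ be the complement of the set given by Lemma 3.5 for $y=0$. For the second, take $\Delta=cn^{J/(J+1)}$ and let $R(\sigma)$ be the set given by the lemma for $y=\varepsilon\sigma$. If $c$ is small, Corollary 3.2 applies and provides $I$.

Suppose that $a$ is supported on $I$, $\|a\|_1=1$ and $N(a)\le t$. Then for $0\le j\le J$,
$$\varepsilon\theta\Lambda_j(a)+\varepsilon\lambda_j(a)-\big(1-\Lambda_{j+1}(a)\big)\le t+4\delta.\tag{3.1}$$
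In the first part this is Lemma 3.5 itself. In the second, use the lemma with the sign vector which Corollary 3.2 associates with $a^{<j}$.

Since $\lambda_j=\Lambda_{j+1}-\Lambda_j$, inequality (3.1) reads
$$\Lambda_{j+1}(a)\le z\Lambda_j(a)+\frac{1+t+4\delta}{1+\varepsilon}.$$
Iterating from $\Lambda_0=0$ to $\Lambda_{J+1}=1$ gives
$$1\le(1+z+\dots+z^J)\frac{1+t+4\delta}{1+\varepsilon}.$$
By (2.1) this means $T_J(\theta)\le t+4\delta$, contrary to the choice of $\delta$. ∎

## 4 The construction

We now construct a norm for which all the inequalities (3.1) are essentially equalities. Each vector which we make short is spread over $J+1$ sets of rapidly decreasing sizes. A labelling can correlate with few of the large sets. When it does, we cancel the correlation on the associated smaller sets, at little cost in $\ell_1$.

The corrections must not interfere with one another. To arrange this we use expansion, together with a closure argument of a kind familiar from proof complexity [2].

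### 4.1 A random system of sets

Fix $J\ge1$ and $0<\eta<1$, and put $\delta=\eta/10$. Choose an integer $b\ge8J/\delta$ with $(J+1)e^{-2\eta^2b}\le1/4$, and set
$$b_0=\lfloor n/2\rfloor,\qquad b_j=\lceil bn^{1-j/J}\rceil\quad(1\le j\le J).$$
For large $n$ these numbers decrease to $b_J=b$, and their sum is at most $n$.

A *chain* $\nu$ consists of a sign vector $\xi_\nu\in\{-1,1\}^n$ and disjoint sets $V_{\nu,0},\dots,V_{\nu,J}\subset[n]$ with $|V_{\nu,j}|=b_j$. Put
$$\mu_{\nu,j}(\sigma)=\frac1{b_j}\sum_{i\in V_{\nu,j}}\xi_\nu(i)\sigma_i.$$
If $\mathcal G$ is a family of pairs $(\nu,j)$ with $j\ge1$, write
$$w(\mathcal G)=\sum_{(\nu,j)\in\mathcal G}b_j,\qquad E(\mathcal G)=\bigcup_{(\nu,j)\in\mathcal G}V_{\nu,j}.$$

**Lemma 4.1** *For large $n$ there are $n$ chains with the following properties.*

1. *For every $I\subset[n]$, some chain satisfies $|I\cap V_{\nu,j}|\ge(|I|/n-\eta)b_j$ for all $j$.*
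2. *For every $\sigma$ and every $j<J$, at most $4n/(\delta^2b_j)$ chains satisfy $|\mu_{\nu,j}(\sigma)|>\delta$.*
3. *If $w(\mathcal G)\le n^{1-1/(2J)}$, then $|E(\mathcal G)|\ge(1-\delta)w(\mathcal G)$.*

**Proof:** Choose the chains independently. In each one, let the sets be consecutive segments of a random permutation, and let the signs be independent and uniform.

For a fixed $I$, Theorem 2.4(2) shows that a given chain fails the first condition with probability at most $1/4$. The first property therefore fails with probability at most $2^n4^{-n}$.

Fix $\sigma$ and $j<J$. Since $b_j\ge n^{1/J}/3$, for large $n$ the probability that at least $k$ chains have $|\mu_{\nu,j}(\sigma)|>\delta$ is at most
$$\big(2ne^{-\delta^2b_j/2}\big)^k\le e^{-\delta^2b_jk/4}.$$
Take $k=\lceil4n/(\delta^2b_j)\rceil$. The second property fails with probability at most $J2^ne^{-n}$.

Finally, fix $\mathcal G$ with $w(\mathcal G)=m\le n^{1-1/(2J)}$, and expose the $m$ entries of its sets one at a time. Given the past, each entry is uniform on at least $n-m$ points. It repeats an earlier entry with probability at most $2n^{-1/(2J)}$. Thus the probability of more than $\delta m$ repetitions is at most $2^m(2n^{-1/(2J)})^{\delta m}$.

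A family with $w(\mathcal G)=m$ has at most $m/b$ members. The number of such families is at most
$$(Jn+1)^{m/b}\le n^{2m/b}\le n^{\delta m/(4J)}.$$
The third property therefore fails with probability at most $\sum_{m\ge1}(4n^{-\delta/(4J)})^m=o(1)$. ∎

### 4.2 The norm

**Theorem 4.2** *Let $J\ge1$, $0<\varepsilon\le1$, $0\le\theta<1$ and $0<\eta<1$. For large $n$ there are $n$ unit vectors in a normed space such that:*

1. *their $\varepsilon$-defect is at most $C(J,\eta)\,n^{1-1/J}$;*
2. *every set $I$ with $|I|\ge(\frac1{1+\theta}+\eta)n$ supports a vector $a$ with $\|a\|_1=1$ and $N(a)\le T_J(\theta)+\eta$.*

**Proof:** Write $T=T_J(\theta)$, take $z$ from (2.1), and define
$$\lambda_j=\frac{z^j}{1+z+\dots+z^J},\qquad\Lambda_j=\sum_{h<j}\lambda_h.$$
We have $\Lambda_{j+1}-z\Lambda_j=\lambda_0$ and $(1+\varepsilon)\lambda_0=1+T$. Hence
$$\varepsilon\theta\Lambda_j+\varepsilon\lambda_j=T+(1-\Lambda_{j+1})\qquad(0\le j\le J).\tag{4.1}$$

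Take the chains of Lemma 4.1. A *test vector* of the chain $\nu$ is a vector of the form
$$a=\sum_{j=0}^J\frac{\lambda_j}{|U_j|}\,\xi_\nu\,\chi_{U_j},\qquad U_j\subset V_{\nu,j},\quad|U_j|\ge\frac{b_j}{1+\theta}.$$
It satisfies $\|a\|_1=1$ and $\|a\|_\infty\le2/b\le\eta$. Let
$$P=\{f\in B_\infty^n:\ |\langle a,f\rangle|\le T+\eta\ \text{ for every test vector }a\},$$
and let $x_i$ be the coordinate functions in $\ell_\infty(P)$. The standard basis vectors belong to $P$, so $\|x_i\|=1$.

By Lemma 4.1(1), every set $I$ of the stated size supports a test vector. This proves the second assertion.

For the first, fix $\sigma$. We shall move $\varepsilon\sigma$ into $P$ by changing $O(n^{1-1/J})$ coordinates.

*Step 1: the sets needed for the correction.* Let $k(\nu)$ be the least $j<J$ with $|\mu_{\nu,j}(\sigma)|>\delta$. If there is none, let $k(\nu)=J$. Put
$$\mathcal G_0=\{(\nu,j):j>k(\nu)\}.$$
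Since $b_{k+1}/b_k\le6bn^{-1/J}$, Lemma 4.1(2) gives
$$w(\mathcal G_0)\le\sum_{k<J}\frac{4n}{\delta^2b_k}\,Jb_{k+1}\le L,\qquad L=24bJ^2\delta^{-2}n^{1-1/J}.$$
Note that $b_1\le L$, and that $3L\le n^{1-1/(2J)}$ for large $n$.

*Step 2: closure.* Start with $\mathcal G=\mathcal G_0$. As long as some pair $(\nu,j)\notin\mathcal G$ with $j\ge1$ satisfies $|V_{\nu,j}\cap E(\mathcal G)|>2\delta b_j$, add it to $\mathcal G$.

Put $m_0=w(\mathcal G_0)$ and $m_1=w(\mathcal G)-m_0$. We claim that $m_1\le m_0$ throughout. If this holds before an addition, then $w(\mathcal G)\le3L$ after it. Lemma 4.1(3) then applies and gives
$$(1-\delta)(m_0+m_1)\le|E(\mathcal G)|\le m_0+(1-2\delta)m_1,$$
which again yields $m_1\le m_0$.

The process therefore ends with $w(\mathcal G)\le2L$, and
$$|V_{\nu,j}\cap E(\mathcal G)|\le2\delta b_j\qquad\text{for all }(\nu,j)\notin\mathcal G.\tag{4.2}$$
This includes $j=0$, because $L=o(n)$.

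Lemma 4.1(3) holds for every subfamily of $\mathcal G$. By Hall's marriage theorem there are pairwise disjoint sets $W_{\nu,j}\subset V_{\nu,j}$, for $(\nu,j)\in\mathcal G$, with
$$|W_{\nu,j}|=\lfloor(1-\delta)b_j\rfloor\ge(1-2\delta)b_j.\tag{4.3}$$

*Step 3: correcting one chain.* Fix $\nu$, and write $k=k(\nu)$ and $h=1-\Lambda_{k+1}$. For a number $y\in[-1,1]$ to be chosen, define $g_\nu$ on each $V_{\nu,j}$ by
$$g_\nu=\begin{cases}\varepsilon\sigma&\text{if }j\le k\text{ and }(\nu,j)\notin\mathcal G,\\ 0&\text{if }j\le k\text{ and }(\nu,j)\in\mathcal G,\\ y\,\xi_\nu&\text{if }j>k.\end{cases}$$

The vectors $\xi_\nu$ and $\sigma$ agree at $b_j(1+\mu)/2$ points of $V_{\nu,j}$, where $\mu=\mu_{\nu,j}(\sigma)$. Their product therefore has mean at most $(1+\theta)(1+\mu)-1$ on any admissible $U_j$. Counting disagreements in the same way, this mean lies in
$$[(1+\theta)\mu-\theta,\ (1+\theta)\mu+\theta].$$
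Its absolute value is at most $\theta+2\delta$ for $j<k$, and at most 1 for $j=k$.

Let $a$ range over the test vectors of $\nu$, and let $H$ be the smallest interval containing all contributions of the levels $j\le k$ to $\langle a,g_\nu\rangle$. The length of $H$ is at most $2\varepsilon\theta\le2T$. By (4.1), its points have absolute value at most
$$\varepsilon(\theta+2\delta)\Lambda_k+\varepsilon\lambda_k\le T+2\delta+h.$$
A translation by at most $h$ therefore moves $H$ into $[-T-2\delta,T+2\delta]$. The levels $j>k$ contribute exactly $hy$. We can thus choose $y$ so that
$$|\langle a,g_\nu\rangle|\le T+2\delta\qquad\text{for every test vector }a\text{ of }\nu.$$

*Step 4: combining the corrections.* Set $f=g_\nu$ on $W_{\nu,j}$ for each $(\nu,j)\in\mathcal G$, and $f=\varepsilon\sigma$ elsewhere. By (4.2) and (4.3), $f$ and $g_\nu$ differ at no more than $2\delta b_j$ points of any $V_{\nu,j}$. Both are bounded by 1, and $|U_j|\ge b_j/2$. Hence $|\langle a,f-g_\nu\rangle|\le8\delta$ for every test vector $a$ of $\nu$.

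It follows that $|\langle a,f\rangle|\le T+10\delta=T+\eta$ for all test vectors, so $f\in P$. Finally,
$$\sum_i(\varepsilon-\sigma_if_i)_+\le2|E(\mathcal G)|\le4L.\qquad∎$$

## 5 Phase transitions

Fix $0<t<\varepsilon\le1$. Let $M(n,\Delta)$ be the largest integer such that any $n$ vectors in a unit ball with $\varepsilon$-defect at most $\Delta$ have a $t$-equivalent set of that size.

**Theorem 5.1**

1. *Let $J\ge1$. If $\Delta_n/n^{(J-1)/J}\to\infty$ and $\Delta_n/n^{J/(J+1)}\to0$, then $M(n,\Delta_n)/n\to c_J(\varepsilon,t)$.*
2. *If $\Delta_n=o(n)$ and $\log\Delta_n/\log n\to1$, then $M(n,\Delta_n)/n\to\varepsilon/(\varepsilon+t)$.*

**Proof:** Write $c_J=1/(1+\theta_0)$. Every $\theta\in(\theta_0,1]$ satisfies $T_J(\theta)>t$. Letting $\theta\downarrow\theta_0$ and $\eta\to0$ in Theorem 3.6(2) shows that the lower limit is at least $c_J$.

If $\theta_0=0$, this proves the first part. Otherwise take $0\le\theta<\theta_0$ and $0<\eta<t-T_J(\theta)$. For large $n$, the vectors of Theorem 4.2 have defect at most $\Delta_n$. They show that the upper limit is at most $\frac1{1+\theta}+\eta$. Now let $\theta\uparrow\theta_0$.

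In the second part, the lower bound follows from Lemma 2.2 and Theorem 3.3. The upper bound just proved applies for every fixed $J$, and $c_J\to\varepsilon/(\varepsilon+t)$. ∎

**Remark 5.2** Take $\varepsilon=1$. The proportion $1/(1+t)$ in Theorem 3.3 cannot be improved by assuming that every signed sum, rather than their average, is $(1-o(1))n$. It does improve if every signed sum is at least $n-n^\gamma$ for a fixed $\gamma<1$. By Remark 3.4, that bound on the average alone gives no improvement.

Next, let $\mathrm{del}(\Delta)=\sup_n\big(n-M(n,\Delta)\big)$ be the worst case number of deletions.

**Theorem 5.3** *If $J\ge1$ and $\tau_{J+1}<t<\tau_J$, there are constants $c,C>0$, depending only on $\varepsilon$ and $t$, such that for all large $\Delta$,*
$$c\,\Delta^{1+1/J}\le\mathrm{del}(\Delta)\le C\,\Delta^{1+1/J}.$$
*If $t>\tau_1=\varepsilon^2/(1+2\varepsilon)$, then $\mathrm{del}(\Delta)=\infty$ for all large $\Delta$.*

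**Proof:** The upper bound is Theorem 3.6(1). For the lower bound, choose $\theta,\eta\in(0,1)$ such that
$$T_{J+1}(\theta)+\eta<t\qquad\text{and}\qquad\frac1{1+\theta}+\eta<1.$$
Theorem 4.2, with $J+1$ in place of $J$, gives $n$ vectors with defect at most $C'n^{J/(J+1)}$. A fixed positive proportion of them must be deleted. Take $n=\lfloor(\Delta/C')^{1+1/J}\rfloor$.

If $t>\tau_1$, make the same choice with $T_1$. The defect in Theorem 4.2 is then bounded, while $n$ is arbitrarily large. ∎

**Remark 5.4** Systems of bounded defect with $\varepsilon=1$ were studied in [4], which contains both the extraction of an $\ell_1$ basis and the negative result mentioned in the introduction. We claim no novelty for those qualitative phenomena. To our knowledge, the exact proportions $c_J$ and the sequence of transitions are new.

### 5.1 Fat shattering of the convex hull

Let $F$ be a class of functions bounded by 1, and let $\omega_1,\dots,\omega_n$ be points of its domain. As in [8], a set $I$ of these points is *$2t$-shattered* if there are levels $s_i$ such that, for each $A\subset I$, some function $f_A$ in the class is at least $s_i+t$ on $A$ and at most $s_i-t$ on $I\setminus A$.

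Let $x_i\in\ell_\infty(F)$ be evaluation at $\omega_i$. Then $P$ is the closure of the restriction of $\operatorname{absconv}(F)$ to the sample.

**Corollary 5.5** *Fix $0<t<\varepsilon\le1$ and $J\ge1$. The class may depend on $n$.*

1. *If $\mathbb E\sup_{f\in F}|\sum r_if(\omega_i)|\ge(1-o(1))n$, then $\mathrm{fat}_{2t}(\operatorname{absconv}F)\ge(\frac1{1+t}-o(1))n$.*
2. *If every labelling of the sample is fitted by a member of $\operatorname{absconv}(F)$ with total hinge loss $o(n^{J/(J+1)})$ at margin $\varepsilon$, uniformly in the labelling, then $\mathrm{fat}_{2t}(\operatorname{absconv}F)\ge(c_J(\varepsilon,t)-o(1))n$.*

*Neither constant can be increased, even for convex symmetric classes.*

**Proof:** If $I$ is $t'$-equivalent for some $t'>t$, the projection of $P$ on $I$ contains $[-t',t']^I$. A convex set in a finite dimensional space contains the interior of its closure, so $\operatorname{absconv}(F)$ $2t$-shatters $I$. The lower bounds follow from Theorems 3.3 and 3.6 on letting $t'\downarrow t$.

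Conversely, if $I$ is $2t$-shattered, the functions $(f_A-f_{I\setminus A})/2$ show that $I$ is $t$-equivalent. Optimality follows by taking $F=P$ on the domain $[n]$, with $P$ from Remark 3.4 or Theorem 4.2. ∎

## 6 Conclusions

A nearly maximal Rademacher average forces the symmetric convex hull to $2t$-shatter a proportion $1/(1+t)$ of the sample, and in general no more. Control of every labelling gives more, but the gain comes in steps. The number of coefficient scales which a counterexample can use is an integer, and it increases whenever the defect passes a power $n^{J/(J+1)}$.

We have not determined the proportion inside the windows $\Delta\asymp n^{J/(J+1)}$, or the order of $\mathrm{del}(\Delta)$ at $t=\tau_J$. The exact proportion when the Rademacher average is $\varepsilon n$, for a fixed $\varepsilon<1$, is also left open here.
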